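# Controllable Single-Input LQR Is Biconvex in the Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of the linear quadratic regulator (LQR) is nonconvex in the feedback gain, and its exact Hessian, unlike the Gauss–Newton matrix, can be indefinite. We ask how many of its eigenvalues can be negative, for the discounted discrete-time problem with positive definite weights. For a controllable plant with $n$ states and one input, we show that the gain space splits into two fixed subspaces, along each of which the cost is convex. The Hessian therefore has at most $\lfloor n/2\rfloor$ negative eigenvalues. Every such plant attains this bound at a suitable gain and noise covariance. With two inputs the bound of one half fails: we construct a Hessian with at least 19 negative eigenvalues out of 36. For any number of inputs and any positive definite covariance, however, the Hessian preconditioned by the Gauss–Newton matrix has positive trace at every stabilizing gain.

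## 1. Introduction

The LQR is the standard test case for policy optimization in continuous control. Its cost is nonconvex in the gain but gradient dominated, so first-order methods converge globally (Fazel et al., 2018). This behavior is explained by convex reformulations in new variables (Mohammadi et al., 2019; Zheng et al., 2024; Watanabe and Zheng, 2025) and by nonlinear least-squares representations (Sontag, 2026).

Newton's method depends on curvature in the gain itself, which nonlinear changes of variables do not preserve. Valaei et al. (2025), building on Kordabad et al. (2022), write the exact Hessian in closed form as $H+\gamma\Lambda$. The Gauss–Newton matrix $H$ is positive definite for nondegenerate noise, and the distributional term $\Lambda$ vanishes at the optimum. An equivalent undiscounted formula appears in Bu et al. (2019a). Away from the optimum, this literature provides norm bounds and examples of negative curvature. We know of no result on how many positive directions of $H$ can be overturned by $\Lambda$.

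This paper settles that question for controllable single-input plants. The set of stabilizing gains is generally nonconvex even in this case (Bu et al., 2019b). Nevertheless, the cost is biconvex after a *linear* change of coordinates that depends only on the plant and the discount factor.

The coordinates come from the theory of stable polynomials. Symmetric and antisymmetric coefficient perturbations underlie line spectral pairs (Itakura, 1975) and discrete Kharitonov theorems (Kraus et al., 1988). Rantzer (1992) characterized the directions along which Hurwitz stability is a convex condition. We combine these ideas with Szegő–Clark quadrature (Clark, 1972; Jones et al., 1989). We claim no priority for the stability criterion, the quadrature rule, or its immediate consequences for scalar $H_2$ norms. Our results concern the LQR value matrix and the policy Hessian.

**Contributions.** For controllable single-input plants with positive definite weights:

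1. We prove biconvexity through an exact expansion of the value matrix.
2. We show that the largest possible number of negative Hessian eigenvalues is exactly $\lfloor n/2\rfloor$. We also identify the directions of convexity, apart from an explicit nongeneric set.
3. For noise entering through the input channel, we solve both convex subproblems in closed form. Alternating between them converges at a rate depending only on $n$.

For several inputs, we show that negative eigenvalues can form a majority, although they never outweigh the positive ones in the Gauss–Newton metric.

**Outline.** Section 2 fixes the setting, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The theorems are proved in the appendices.

**Notation.** The open unit disc is $\mathbb D$, the unit circle is $\mathbb T$, and $\langle f\rangle$ is the mean of $f$ over $\mathbb T$. We write $M^*$ for the conjugate transpose, $\rho(M)$ for the spectral radius, and $e_i$ for the standard basis vectors. For a real polynomial $f$ of degree at most $n$, let $f^\#(z)=z^nf(1/z)$. Convexity of a symmetric matrix function refers to the semidefinite order.

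## 2. Preliminaries and Background

Consider $s_{k+1}=As_k+Ba_k+w_k$ with $s_k\in\mathbb R^n$, $a_k\in\mathbb R^m$, and policy $a_k=-Ks_k$. The noise is i.i.d., independent of $s_0$, with zero mean and covariance $\Sigma_w$, and $\mathbb E[s_0s_0^{\mathsf T}]=\Sigma_0$. The stage cost $s^{\mathsf T}Qs+a^{\mathsf T}Ra$ is discounted by $\gamma\in(0,1)$. Throughout, $Q\succ0$ and $R\succ0$.

The expected cost depends on the noise only through the covariance
$$W=\Sigma_0+\frac{\gamma}{1-\gamma}\Sigma_w\succeq0 .$$
**From now on, $A$ and $B$ denote $\sqrt\gamma A$ and $\sqrt\gamma B$.** Put $F=A-BK$, and let $\mathcal K=\{K:\rho(F)<1\}$ be the set of stabilizing gains. On $\mathcal K$ the cost is $J(K)=\operatorname{tr}(PW)$, and we use
$$P=Q+K^{\mathsf T}RK+F^{\mathsf T}PF,\qquad \Sigma=W+F\Sigma F^{\mathsf T},\tag{1}$$
$$G=R+B^{\mathsf T}PB,\qquad S=RK-B^{\mathsf T}PF.\tag{2}$$
A subscript indicates the gain when needed. The gradient is $2S\Sigma$, and the Gauss–Newton form is $H[E,E]=2\operatorname{tr}(\Sigma E^{\mathsf T}GE)$. The unit Gauss–Newton step $K\mapsto K-G^{-1}S$ is the iteration of Hewer (1971). The optimal gain $K_\star\in\mathcal K$ satisfies $S=0$ and is independent of $W$.

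For $E\in\mathbb R^{m\times n}$, define
$$\Phi(z)=(zI-F)^{-1},\qquad h_E=E\Phi B,\qquad D(z)=G-2h_S(1/z),\tag{3}$$
with $h_E(\infty)=0$. Let $X_E$ and $P''_E$ be the first and second derivatives of $P$ along $E$, and put
$$\mathcal AE=GE-2B^{\mathsf T}X_EF.\tag{4}$$
The next two lemmas collect standard identities, which also hold for $Q\succeq0$.

**Lemma 1 (Hessian).** *For $K\in\mathcal K$, we have $X_E-F^{\mathsf T}X_EF=S^{\mathsf T}E+E^{\mathsf T}S$ and*
$$\nabla^2J[E,E]=\operatorname{tr}(P''_EW)=2\operatorname{tr}(\Sigma E^{\mathsf T}\mathcal AE).\tag{5}$$
*If $Fv=\lambda v$, then*
$$(1-|\lambda|^2)\,v^*P''_Ev=2\operatorname{Re}\Big\{(Ev)^*\big[D(\lambda)^{\mathsf T}Ev-2h_E(1/\lambda)^{\mathsf T}Sv\big]\Big\}.\tag{6}$$

**Proof.** Differentiating (1) once gives the equation for $X_E$. Differentiating twice gives
$$P''_E-F^{\mathsf T}P''_EF=E^{\mathsf T}\mathcal AE+(\mathcal AE)^{\mathsf T}E.$$
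Pairing this with $\Sigma$ yields (5). Pairing it with $vv^*$ and using $X_Ev=(I-\lambda F^{\mathsf T})^{-1}(S^{\mathsf T}Ev+E^{\mathsf T}Sv)$ yields (6). ∎

Equation (5) is the form $H+\gamma\Lambda$ of Valaei et al. (2025).

**Lemma 2 (Return difference).** *For $K\in\mathcal K$, on $\mathbb T$,*
$$\psi:=G-h_S-h_S^*=\tau^*\tau\succeq0,\qquad \tau=\begin{bmatrix}-Q^{1/2}\Phi B\\ R^{1/2}(I-K\Phi B)\end{bmatrix}.\tag{7}$$

**Proof.** Since $z\Phi=I+F\Phi$, equation (1) gives
$$\Phi^*(Q+K^{\mathsf T}RK)\Phi=P+PF\Phi+\Phi^*F^{\mathsf T}P\quad\text{on }\mathbb T.$$
Substitute this into $\tau^*\tau$. ∎

**Assumption 1.** $m=1$ and $(A,B)$ is controllable.

Under Assumption 1, let $p(z)=\operatorname{adj}(zI-A)B$, $\delta_E=Ep$, and $\chi_K(z)=\det(zI-F)$. Then
$$\chi_{K+E}=\chi_K+\delta_E,\qquad (zI-F)p=\chi_KB,\qquad h_E=\delta_E/\chi_K.\tag{8}$$
By controllability, $E\mapsto\delta_E$ is a linear bijection onto the real polynomials of degree less than $n$.

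By (8), the product $\chi\tau$ is independent of $K$. Evaluating it at $K_\star$, where $S=0$, gives the first of the identities
$$\psi=G_\star\,|\chi_\star/\chi|^2\ \text{ on }\mathbb T,\qquad \langle\psi\rangle=G.\tag{9}$$
The second follows from $\langle h_S\rangle=0$.

## 3. Convexity and Hessian Inertia for LQR

### 3.1 Biconvexity in LQR

**Definition 1.** Under Assumption 1, write $\delta_E=\sum_{i=0}^{n-1}d_iz^i$ and set
$$\mathcal E_\pm=\{E:\ d_i=\pm d_{n-1-i}\text{ for all }i\}=\{E:\ \delta_E^\#=\pm z\,\delta_E\}.$$
A *slice* through $K\in\mathcal K$ is one of the two sets $(K+\mathcal E_\pm)\cap\mathcal K$.

The gain space is $\mathcal E_+\oplus\mathcal E_-$, with $\dim\mathcal E_+=\lceil n/2\rceil$ and $\dim\mathcal E_-=\lfloor n/2\rfloor$. Neither subspace depends on $K$, $Q$, $R$ or $W$.

**Theorem 1 (Biconvexity).** *Under Assumption 1, fix $K\in\mathcal K$ and a sign $\pm$. The polynomial $\chi^\#\mp z\chi$ has $n+1$ distinct zeros $\zeta_j$, all on $\mathbb T$. With $\lambda_1,\dots,\lambda_n$ the eigenvalues of $F$, put*
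$$\mu_j=\Big(1+\sum_{i=1}^n\frac{1-|\lambda_i|^2}{|\zeta_j-\lambda_i|^2}\Big)^{-1}.\tag{10}$$
*The following hold for $E\in\mathcal E_\pm$.*

*(i) The numbers $h_E(\zeta_j)$ are real, and $K+E\in\mathcal K$ if and only if they all exceed $-1$. The slice is a relatively open simplex.*

*(ii) Whenever $K+E\in\mathcal K$,*
$$P_{K+E}=P_K+X_E+\sum_j\mu_j\psi(\zeta_j)\,\frac{\Phi(\zeta_j)^*E^{\mathsf T}E\,\Phi(\zeta_j)}{1+h_E(\zeta_j)}.\tag{11}$$

*(iii) Both $P$ and $J$ are convex on the slice, and*
$$\nabla^2J(K)[E,E]\ \ge\ \frac{2G\,\lambda_{\min}(W)}{(1+\|F\|)^2}\,\|E\|^2.\tag{12}$$

**Proof.** See Appendix A. ∎

The expansion (11) is exact on the whole slice. It expresses the cost as an affine function plus $n+1$ quadratic-over-linear terms.

### 3.2 Inertia of the Exact Hessian

**Theorem 2 (Inertia and convex directions).** *Let Assumption 1 hold.*

*(i) At every $K\in\mathcal K$, the Hessian has at most $\lfloor n/2\rfloor$ negative eigenvalues. If $W\succ0$, it has at least $\lceil n/2\rceil$ positive eigenvalues.*

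*(ii) Let $K\in\mathcal K$. Suppose $F$ has a conjugation-invariant set of $\lfloor n/2\rfloor$ distinct nonzero eigenvalues, none of which is a zero of $\chi_\star$. Then, for some $W\succ0$, the Hessian at $K$ has exactly $\lfloor n/2\rfloor$ negative eigenvalues.*

*(iii) Let $E\ne0$. If $\delta_E^\#/\delta_E$ has no pole in $\mathbb D$, then every line parallel to $E$ meets $\mathcal K$ in a possibly empty interval on which $P$ is convex. If it has a pole in $\mathbb D$ that is not a zero of $\chi_\star$, then $\nabla^2J(K)[E,E]<0$ for some $K\in\mathcal K$ and $W\succ0$.*

**Proof.** See Appendix B. ∎

Pole placement supplies a gain as in (ii) for every controllable plant and all weights. The bound in (i) is therefore sharp for each plant separately.

**Remark 1.** For $n\ge2$, take $K$ and $W$ from (ii). The set $\mathcal K$ is connected, since all closed-loop poles can be scaled continuously to zero. The Hessian is positive definite at $K_\star$ and indefinite at $K$, so it is singular at some stabilizing gain. Exact Newton steps thus need a safeguard. By (12), the Hessian restricted to a slice is never singular when $W\succ0$.

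### 3.3 Alternating Minimization in LQR

Since $K_\star$ does not depend on $W$, we may choose $W=BB^{\mathsf T}$ when searching for it. Then $J=G-R$.

**Theorem 3 (Alternating minimization).** *Let Assumption 1 hold and let $W=BB^{\mathsf T}$. From any $K_0\in\mathcal K$, let $K_{k+1}$ minimize $J$ on a slice through $K_k$, with the two signs alternating.*

*(i) The minimizer exists and is unique. With all quantities evaluated at $K_k$, the step $E=K_{k+1}-K_k$ is determined by*
$$1+h_E(\zeta_j)=\frac{\sqrt{\psi(\zeta_j)}}{\sum_i\mu_i\sqrt{\psi(\zeta_i)}}.\tag{13}$$

*(ii) For $k\ge1$, the step lowers $J$ at least as much as a Gauss–Newton step from $K_k$ with exact line search.*

*(iii) The ratios $\kappa_k=(R+J(K_k))/(R+J(K_\star))$ satisfy*
$$\log\kappa_{k+1}\le\Big(1-\frac1{8n}\Big)\log\kappa_k\qquad(k\ge1),\tag{14}$$
*and $K_k\to K_\star$.*

**Proof.** See Appendix C. ∎

Each step requires the model and the zeros $\zeta_j$. We do not claim a running-time advantage over direct Riccati solvers.

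### 3.4 Several Inputs

**Theorem 4 (Several inputs).**

*(i) For arbitrary $m$ and $n$, every $W\succ0$ and every $K\in\mathcal K$,*
$$\operatorname{tr}\big(H^{-1}\nabla^2J\big)>0.$$
*This trace does not depend on $W$.*

*(ii) There are a controllable plant with $m=2$ and $n=18$, matrices $Q,R,W\succ0$, and a gain $K\in\mathcal K$ at which at least 19 of the 36 Hessian eigenvalues are negative.*

**Proof.** See Appendix D. ∎

By (i), the Hessian has a positive eigenvalue at every stabilizing gain. In (ii), no splitting into two subspaces makes $J$ biconvex, even near $K$. One of the subspaces would have dimension at least 18, so it would contain a direction of negative curvature.

## 4. Analytical Examples

### 4.1 Inverted Pendulum

For the pendulum in Section 4.2 of Valaei et al. (2025), $\delta_E(z)=\gamma E_1+\sqrt\gamma E_2z$. Hence $\mathcal E_\pm$ is spanned by $(1,\pm\sqrt\gamma)$. The cost surface plotted there is strictly convex along every line of slope $\pm\sqrt{0.9}$, however anisotropic the state weight is.

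### 4.2 A Two-State Check

Take the scaled data
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=e_2,\quad Q=I_2,\quad R=1,\quad K=\begin{bmatrix}0&-\tfrac12\end{bmatrix}.$$
Then $P=\operatorname{diag}(1,3)$, $G=4$ and $S=[\,0\ \ {-2}\,]$. The vector $v=(1,\tfrac12)^{\mathsf T}$ satisfies $Fv=v/2$. For $W=\tfrac34vv^{\mathsf T}$, equation (6) gives the indefinite form
$$\nabla^2J[E,E]=\tfrac23(2E_1+E_2)(11E_1+7E_2).$$
It equals $36$ at $(1,1)\in\mathcal E_+$ and $8/3$ at $(1,-1)\in\mathcal E_-$.

We can recover the last value from (11). The zeros for $\mathcal E_-$ are $-1$ and $(3\pm i\sqrt7)/4$. Their weights are $3/7,\,2/7,\,2/7$, and the values of $\psi$ are $4/3,\,6,\,6$. Since $E\Phi W\Phi^*E^{\mathsf T}=\tfrac3{16}|z-\tfrac12|^{-2}$, the curvature is
$$2\cdot\tfrac3{16}\Big(\tfrac37\cdot\tfrac43\cdot\tfrac49+2\cdot\tfrac27\cdot6\cdot2\Big)=\tfrac83 .$$

## 5. Conclusions

For controllable single-input LQR, the distributional term of the Hessian can overturn $\lfloor n/2\rfloor$ positive directions of the Gauss–Newton matrix, and no more. The reason is a fixed biconvex splitting of the gain space. With two inputs such a splitting need not exist, although the preconditioned trace stays positive. The exact maximal number of negative eigenvalues for $m\ge2$ remains open, and we do not claim that the dimension 18 is minimal.

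## References

Bu, J., Mesbahi, A., Fazel, M., and Mesbahi, M. (2019a). LQR through the lens of first order methods: Discrete-time case. arXiv:1907.08921.

Bu, J., Mesbahi, A., and Mesbahi, M. (2019b). On topological properties of the set of stabilizing feedback gains. arXiv:1904.08451.

Clark, D.N. (1972). One dimensional perturbations of restricted shifts. *J. Analyse Math.*, 25, 169–191.

Fazel, M., Ge, R., Kakade, S., and Mesbahi, M. (2018). Global convergence of policy gradient methods for the linear quadratic regulator. *Proc. ICML*, 1467–1476.

Hewer, G. (1971). An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Trans. Automat. Control*, 16, 382–384.

Itakura, F. (1975). Line spectrum representation of linear predictor coefficients of speech signals. *J. Acoust. Soc. Am.*, 57, S35.

Jones, W.B., Njåstad, O., and Thron, W.J. (1989). Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle. *Bull. London Math. Soc.*, 21, 113–152.

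Kordabad, A.B., Esfahani, H.N., Cai, W., and Gros, S. (2022). Quasi-Newton iteration in deterministic policy gradient. *Proc. ACC*, 2124–2129.

Kraus, F., Anderson, B.D.O., and Mansour, M. (1988). Robust Schur polynomial stability and Kharitonov's theorem. *Int. J. Control*, 47, 1213–1225.

Mohammadi, H., Zare, A., Soltanolkotabi, M., and Jovanović, M.R. (2019). Convergence and sample complexity of gradient methods for the model-free linear quadratic regulator problem. arXiv:1912.11899.

Rantzer, A. (1992). Stability conditions for polytopes of polynomials. *IEEE Trans. Automat. Control*, 37, 79–89.

Sontag, E.D. (2026). Smooth globally PLI functions are nonlinear least-squares, and so are their gradient-dominated cousins. arXiv:2608.08849.

Valaei, A., Kordabad, A.B., and Soudjani, S. (2025). Second-order policy gradient methods for the linear quadratic regulator. arXiv:2511.02095.

Watanabe, Y. and Zheng, Y. (2025). Revisiting strong duality, hidden convexity, and gradient dominance in the linear quadratic regulator. arXiv:2503.10964.

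Zheng, Y., Pai, C.-F., and Tang, Y. (2024). Benign nonconvex landscapes in optimal and robust control, Part II: Extended convex lifting. arXiv:2406.04001.

## Appendix A. Proof of Theorem 1

We work in the greater generality needed for Theorem 2. Let $\beta$ be a finite Blaschke product with real coefficients, allowing the constants $\pm1$. Put
$$\mathcal E_\beta=\{E:\delta_E^\#=\beta\delta_E\},\qquad \Theta=\beta\chi/\chi^\#.$$
Theorem 1 concerns $\beta=\pm z$.

The function $\Theta$ is a nonconstant finite Blaschke product. Thus $|\Theta|<1$ in $\mathbb D$, and $|\Theta|>1$ outside $\overline{\mathbb D}$, including at infinity. On $\mathbb T$,
$$\frac{z\Theta'(z)}{\Theta(z)}=|\Theta'(z)|=\sum_{\Theta(\alpha)=0}\frac{1-|\alpha|^2}{|z-\alpha|^2}>0,$$
with zeros counted by multiplicity. Hence $\Theta=1$ has $\deg\Theta$ distinct solutions $\zeta_j$, all on $\mathbb T$. We call them nodes and put $\mu_j=1/(\zeta_j\Theta'(\zeta_j))>0$. For $\beta=\pm z$ this agrees with (10).

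**Lemma 3 (Szegő–Clark quadrature).** *Let $f,g$ be real polynomials of degree less than $n$, or at most $n$ if $\beta(0)=0$. Then*
$$\Big\langle\frac{f\bar g}{|\chi|^2}\Big\rangle=\sum_j\mu_j\frac{f(\zeta_j)\overline{g(\zeta_j)}}{|\chi(\zeta_j)|^2}.$$

**Proof.** Put $u=fg^\#/(z\chi\chi^\#)$, so that $zu=f\bar g/|\chi|^2$ on $\mathbb T$. The left side is the sum of the residues of $u$ in $\mathbb D$. Since $u\Theta$ is analytic in $\mathbb D$, the function $u/(1-\Theta)=u+u\Theta/(1-\Theta)$ has the same residues there. Outside $\overline{\mathbb D}$,
$$\frac{u}{1-\Theta}=\frac{fg^\#}{z\beta\chi^2}\cdot\frac1{\Theta^{-1}-1}$$
is analytic and is $O(z^{-2})$ at infinity. Its residue at $\zeta_j$ is $-\mu_j\zeta_ju(\zeta_j)$. All its residues sum to zero, which proves the claim. ∎

*Stability.* Let $E\in\mathcal E_\beta$ and $h_j=h_E(\zeta_j)$. On $\mathbb T$ we have $\overline{h_E}=\delta_E^\#/\chi^\#=\Theta h_E$, so $h_j$ is real.

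The function $r=\chi^\#-\beta\chi=\chi^\#(1-\Theta)$ is unchanged when $\chi$ is replaced by $\chi+\delta_E$. The nodes are its zeros on $\mathbb T$, and
$$\mu_j=-\frac{\chi^\#(\zeta_j)}{\zeta_jr'(\zeta_j)}.$$
Consequently, if $K+E\in\mathcal K$, then it has the same nodes as $K$, with weights $\mu_j(1+h_j)$. In particular, $1+h_j>0$ for all $j$.

Conversely, suppose all $1+h_j>0$, and let $t\in[0,1]$. A zero of $\chi+t\delta_E$ on $\mathbb T$ is also a zero of $(\chi+t\delta_E)^\#$. It is then a zero of $r$, and hence a node. But the value at $\zeta_j$ is $\chi(\zeta_j)(1+th_j)\ne0$. No zero of these monic polynomials crosses $\mathbb T$, so $K+E\in\mathcal K$.

*Expansion.* Put
$$T_K=\begin{bmatrix}Q^{1/2}\\R^{1/2}K\end{bmatrix}\Phi_K.$$
Parseval's identity gives $P_K=\langle T_K^*T_K\rangle$. The entries of $\chi_KT_K$ are real polynomials of degree less than $n$. The Sherman–Morrison formula gives
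$$T_{K+E}=T_K+\frac{\tau E\Phi}{1+h_E}.$$
Apply Lemma 3 at $K+E$, whose weights are $\mu_j(1+h_j)$:
$$P_{K+E}=\sum_j\mu_j\Big[(1+h_j)T_K^*T_K+T_K^*\tau E\Phi+(T_K^*\tau E\Phi)^*+\psi\,\frac{\Phi^*E^{\mathsf T}E\Phi}{1+h_j}\Big]_{z=\zeta_j}.$$
The first three terms are affine in $E$, and the last is $O(\|E\|^2)$. The affine part is therefore $P_K+X_E$, which proves (11).

For each vector $x$, the function $E\mapsto|E\Phi(\zeta_j)x|^2/(1+h_j)$ is convex where its affine denominator is positive. Thus $P$ is convex on the convex set $(K+\mathcal E_\beta)\cap\mathcal K$, and so is $J=\operatorname{tr}(PW)$.

*The case $\beta=\pm z$.* Apply Lemma 3 with $g=\chi$ and $f=\chi,\ \delta_E,\ \delta_S$. Using (7) in the last case, we obtain
$$\sum_j\mu_j=1,\qquad\sum_j\mu_jh_j=0,\qquad\sum_j\mu_j\psi(\zeta_j)=G.\tag{A.1}$$
Inequality (12) follows from (11), (A.1), and $\|E\|\le(1+\|F\|)\,\|E\Phi(\zeta_j)\|$.

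It remains to identify the slice. Take any real numbers $h_j$ that agree at conjugate nodes and satisfy $\sum_j\mu_jh_j=0$. There is a unique real polynomial $\delta$ of degree at most $n$ with $\delta(\zeta_j)=h_j\chi(\zeta_j)$. Its $z^n$ coefficient is $\langle\delta/\chi\rangle$, which vanishes by Lemma 3. The polynomial $\delta^\#-\beta\delta$ then has degree at most $n$. It vanishes at all $n+1$ nodes because the $h_j$ are real, so it is zero. Hence $\delta=\delta_E$ for a unique $E\in\mathcal E_\pm$.

It follows that $K+E\mapsto(\mu_j(1+h_j))_j$ is an affine bijection from the slice onto the set of positive, conjugation-invariant probability vectors on the nodes. This set is a relatively open simplex. ∎

## Appendix B. Proof of Theorem 2

Part (i) follows from (12) on $\mathcal E_+$ and the Courant–Fischer theorem.

For the other parts, (7) and (9) give the rational identity
$$G-\frac{\delta_S}{\chi}-\frac{\delta_S^\#}{\chi^\#}=G_\star\frac{\chi_\star\chi_\star^\#}{\chi\chi^\#}.$$
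Let $\chi(\lambda)=0$ and $v=p(\lambda)$. By (8), $Fv=\lambda v$ and $Ev=\delta_E(\lambda)$. Multiplying the identity by $\chi$ and evaluating at $\lambda$ gives $Sv=-G_\star\chi_\star(\lambda)\chi_\star^\#(\lambda)/\chi^\#(\lambda)$. Thus (6) becomes
$$(1-|\lambda|^2)\,v^*P''_Ev=2\operatorname{Re}\Big\{\overline{\delta_E(\lambda)}\big[D(\lambda)\delta_E(\lambda)+c(\lambda)\delta_E^\#(\lambda)\big]\Big\},\tag{B.1}$$
where $c=2G_\star\chi_\star\chi_\star^\#/(\chi^\#)^2$. In $\mathbb D$, the function $c$ vanishes only at zeros of $\chi_\star$.

*Part (ii).* Let $\lambda_1,\dots,\lambda_\ell$ be the given eigenvalues, with $\ell=\lfloor n/2\rfloor$. The matrix
$$W_0=\sum_i(1-|\lambda_i|^2)\,p(\lambda_i)p(\lambda_i)^*$$
is real and positive semidefinite. The $2\ell\le n$ points $\lambda_i$ and $1/\lambda_i$ are distinct. By interpolation, the values $\delta_E(\lambda_i)$ and $\delta_E^\#(\lambda_i)$ can be prescribed freely, subject to conjugate symmetry.

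We can therefore choose an $\ell$-dimensional real subspace, parametrized by the values $\delta_E(\lambda_i)$, on which
$$c(\lambda_i)\delta_E^\#(\lambda_i)=-(1+D(\lambda_i))\,\delta_E(\lambda_i).$$
For $W=W_0$, equation (B.1) gives $\nabla^2J[E,E]=-2\sum_i|\delta_E(\lambda_i)|^2$ on this subspace. Negative definiteness persists for $W=W_0+\varepsilon I$ with small $\varepsilon>0$. Part (i) shows that the count is exact.

*Part (iii).* The rational function $\beta=\delta_E^\#/\delta_E$ has modulus one on $\mathbb T$. If it has no pole in $\mathbb D$, it is a finite Blaschke product and $E\in\mathcal E_\beta$. The stability and expansion steps of Appendix A then give the claim.

Suppose instead that $\beta$ has a pole $z_0\in\mathbb D$ with $\chi_\star(z_0)\ne0$. This forces $n\ge2$. For $\lambda$ near $z_0$, choose the gain with
$$\chi(z)=z^{n-2}(z-\lambda)(z-\bar\lambda).$$
As $\lambda\to z_0$, this gain converges in $\mathcal K$. Hence $D(\lambda)$ stays bounded and $c(\lambda)$ has a nonzero limit. Along a suitable ray ending at $z_0$, we get $\operatorname{Re}[D(\lambda)+c(\lambda)\beta(\lambda)]\to-\infty$.

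By (B.1), the real symmetric matrix $P''_E$ then has a negative eigenvalue for some such gain. Choose a real $x$ with $x^{\mathsf T}P''_Ex<0$, and take $W=xx^{\mathsf T}+\varepsilon I$ with small $\varepsilon>0$. ∎

## Appendix C. Proof of Theorem 3

*Part (i).* By (9), $\psi_{K+E}(\zeta_j)=\psi(\zeta_j)/(1+h_j)^2$. Applying (A.1) at $K+E$ gives
$$G_{K+E}=\sum_j\frac{\mu_j\psi(\zeta_j)}{1+h_j},\qquad\sum_j\mu_j(1+h_j)=1.$$
By the Cauchy–Schwarz inequality, $G_{K+E}\ge\big(\sum_j\mu_j\sqrt{\psi(\zeta_j)}\big)^2$, with equality exactly when (13) holds. The values $\psi(\zeta_j)$ are positive by (9) and agree at conjugate nodes. The simplex description in Appendix A shows that exactly one point of the slice satisfies (13).

*Part (ii).* For $W=BB^{\mathsf T}$, Parseval's identity gives
$$E\Sigma\tilde E^{\mathsf T}=\big\langle\delta_E\overline{\delta_{\tilde E}}/|\chi|^2\big\rangle,$$
which is an inner product on gains. If $E\in\mathcal E_+$ and $\tilde E\in\mathcal E_-$, the integrand is purely imaginary, while the left side is real. Thus $\mathcal E_+$ and $\mathcal E_-$ are orthogonal complements.

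After minimizing along one subspace, $S\Sigma E^{\mathsf T}=0$ for every $E$ in that subspace. Hence $S$ lies in the other one. The next slice therefore contains every stabilizing point of the Gauss–Newton line $K-tS/G$.

*Part (iii).* Let $K=K_k$ with $k\ge1$, and write $\kappa=G/G_\star$. Use tildes for quantities at $\tilde K=K-S/G$. Then $\tilde\chi/\chi=1-h_S/G$, whose real part on $\mathbb T$ is at least $1/2$ by (7). The argument principle gives $\tilde K\in\mathcal K$, so $\kappa_{k+1}\le\tilde\kappa$ by (ii).

On $\mathbb T$, equations (7) and (9) give
$$|\tilde\chi/\chi|^2\ge\psi/G=\kappa^{-1}|\chi_\star/\chi|^2.$$
Hence $f=\kappa^{-1/2}\chi_\star^\#/\tilde\chi^\#$ satisfies $|f|\le1$ on $\mathbb T$, and $\langle|f|^2\rangle=\tilde\kappa/\kappa$.

The numerator and denominator of $f$ each have $n$ factors $1-\lambda z$ with $|\lambda|<1$. Each factor has argument in $(-\pi/2,\pi/2)$ on $\overline{\mathbb D}$. So $f$ has an analytic root $g=f^{1/(2n)}$ with $\operatorname{Re}g>0$ and $g(0)=\kappa^{-1/(4n)}$. On $\mathbb T$,
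$$\operatorname{Re}\frac{1-g}{1+g}=\frac{1-|g|^2}{|1+g|^2}\le1-|g|^2\le1-|f|^2.$$
Taking means and using the mean value property yields
$$\frac{\tilde\kappa}{\kappa}\le\frac{2g(0)}{1+g(0)}\le\sqrt{g(0)}=\kappa^{-1/(8n)},$$
which proves (14).

Finally, (9) gives
$$\kappa-1=\big\langle|(\chi_\star-\chi)/\chi|^2\big\rangle\ge4^{-n}\big\langle|\chi_\star-\chi|^2\big\rangle.$$
Thus $\kappa_k\to1$ implies $K_k\to K_\star$. ∎

## Appendix D. Proof of Theorem 4

### D.1 Positivity of the Trace

By (5), $H^{-1}\nabla^2J$ is the self-adjoint part of $G^{-1}\mathcal A$ in the inner product $H$. The two operators have the same trace, which is therefore independent of $W$. We have
$$G^{-1}\mathcal AE=E-2\sum_{t\ge0}G^{-1}B^{\mathsf T}(F^{\mathsf T})^t(S^{\mathsf T}E+E^{\mathsf T}S)F^{t+1}.$$
The maps $E\mapsto MEN$ and $E\mapsto ME^{\mathsf T}N$ have traces $\operatorname{tr}M\operatorname{tr}N$ and $\operatorname{tr}(NM^{\mathsf T})$. Put
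$$\varphi(z)=\operatorname{tr}(G^{-1}D(z))=m-2\sum_{t\ge0}\operatorname{tr}(G^{-1}SF^tB)\,z^{t+1}.$$
With $\lambda_i$ the eigenvalues of $F$, we obtain
$$\operatorname{tr}(G^{-1}\mathcal A)=\sum_{i=1}^n\varphi(\lambda_i)+\frac{\varphi(1)+\varphi(-1)}2-\varphi(0).\tag{D.1}$$

By (7), $\operatorname{Re}\varphi\ge0$ on $\mathbb T$. Also $\varphi=b/\chi^\#$, where $\chi=\det(zI-F)$ and $b$ is a real polynomial of degree at most $n$. Put $\Theta=\chi/\chi^\#$ and $Z=\{\zeta:\Theta(\zeta)^2=1\}$. The set $Z$ consists of $2n$ points of $\mathbb T$ and contains $\pm1$. We express each term of (D.1) through the values of $\varphi$ on $Z$.

First, since $|\chi(0)|<1$, the function
$$\frac{\varphi\,\Theta'}{\Theta(1-\Theta^2)}=\frac{b\,\big(\chi'\chi^\#-\chi(\chi^\#)'\big)}{\chi\,\big((\chi^\#)^2-\chi^2\big)}$$
has a denominator of degree $3n$ and a numerator of degree at most $3n-2$. Its residues sum to zero, so
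$$\sum_i\varphi(\lambda_i)=\frac12\sum_{\zeta\in Z}\varphi(\zeta).$$

Next, for $\alpha=\pm1$, sum the residues of $\varphi/(z(\Theta-\alpha))=b/(z(\chi-\alpha\chi^\#))$. With $b_n$ the $z^n$ coefficient of $b$, this gives
$$(1-\alpha\chi(0))\sum_{\Theta(\zeta)=\alpha}\frac{\varphi(\zeta)}{|\Theta'(\zeta)|}=\varphi(0)+\alpha b_n.$$
Averaging over $\alpha$ yields
$$\varphi(0)=\sum_{\zeta\in Z}c_\zeta\varphi(\zeta),\qquad c_\zeta=\frac{1-\chi(0)\Theta(\zeta)}{2|\Theta'(\zeta)|}>0.\tag{D.2}$$
The same computation with $b=\chi^\#$ shows that $\sum c_\zeta=1$. Since $c_\zeta=c_{\bar\zeta}$, we have $c_\zeta<1/2$ for nonreal $\zeta$, and $c_{\pm1}<1$.

Thus (D.1) equals
$$\sum_{\zeta=\pm1}(1-c_\zeta)\,\varphi(\zeta)+\sum_{\zeta\in Z\setminus\{\pm1\}}\big(\tfrac12-c_\zeta\big)\operatorname{Re}\varphi(\zeta).$$
All coefficients are positive, and $\operatorname{Re}\varphi\ge0$ on $Z$. By (D.2) and $\varphi(0)=m$, the real parts cannot all vanish. ∎

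### D.2 A Two-Input Counterexample

*Data.* We use two parameters $c,\sigma>0$. Let $\nu_1,\dots,\nu_4$ be $\pm\frac13,\pm\frac14$. Let $\lambda_1=\frac12$, $\lambda_2=-\frac12$, $t_1=-e_2$ and $t_2=e_1$. Define
$$M(x)=I_2+c\,(4x^2-1)\begin{bmatrix}x+2\\x-2\end{bmatrix}\begin{bmatrix}x-2&\ -x-2\end{bmatrix}=\sum_{i=0}^4M_ix^i.$$
Direct evaluation gives
$$\det M\equiv1,\qquad M(\lambda_j)=I_2,\qquad e_j^{\mathsf T}M(1/\lambda_j)=e_j^{\mathsf T}+240c\,t_j^{\mathsf T}.\tag{D.3}$$

Let $(F_3,B_3)$ be the eight-dimensional realization of $\sum_{i=0}^4M_iy_{k+1-i}=a_k$ with state $(y_k,\dots,y_{k-3})$. Then $(I-xF_3)^{-1}B_3$ has the blocks $x^iM(x)^{-1}$, $i=0,\dots,3$. Also $\det(I-xF_3)=\det M(x)/\det M_0=1$, so $F_3$ is nilpotent.

With state blocks of sizes $8,2,8$, set
$$F=\operatorname{diag}(\nu_1I_2,\dots,\nu_4I_2,\ \lambda_1,\lambda_2,\ F_3),\qquad B=\begin{bmatrix}0\\I_2\\B_3\end{bmatrix},$$
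$$S=[\,I_2\ I_2\ I_2\ I_2\mid -e_2\ \ {-e_1}\mid0\,],\qquad P=\operatorname{diag}(I_{10},0),\qquad R=9I_2.$$
Define $K=(S+B^{\mathsf T}PF)/9$, $A=F+BK$, and $Q=P-F^{\mathsf T}PF-K^{\mathsf T}RK$. The last eight columns of $K$ vanish, and $\|9K\|^2\le4+\frac94$. Hence
$$K^{\mathsf T}RK\preceq\tfrac{25}{36}P,\qquad P-F^{\mathsf T}PF\succeq\tfrac34P,$$
so $Q\succeq0$. Equations (1) and (2) hold with these $P$ and $S$, and $G=10I_2$.

The first block of $B$ and the last block of $S$ vanish, so $D(z)$ is independent of $c$. Finally, take $\Sigma=\operatorname{diag}(\sigma I_8,I_2,0)$ and $W=\Sigma-F\Sigma F^{\mathsf T}\succeq0$.

*Coordinates.* Write $E=[\,U_1\cdots U_4\mid u_1\ u_2\mid E_3\,]$ with $U_l\in\mathbb R^{2\times2}$ and $u_j\in\mathbb R^2$. Put $\eta(x)=E(I-xF)^{-1}B$, so that $h_E(1/x)=x\eta(x)$. Then
$$\eta(x)M(x)=\sum_{j=1}^2\frac{u_je_j^{\mathsf T}M(x)}{1-\lambda_jx}+\pi(x),$$
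where $\pi$ is the matrix polynomial of degree at most three whose coefficients are the blocks of $E_3$.

Let $\omega(x)=\prod_l(x-\nu_l)$, which is even. Comparing the poles at $x=\pm2$ and the degrees, we can rewrite the last identity as
$$\eta(x)M(x)=\frac{\omega(x)}{\omega(2)}\sum_{j=1}^2\frac{u_je_j^{\mathsf T}M(1/\lambda_j)}{1-\lambda_jx}+\hat\pi(x).\tag{D.4}$$
Here $\hat\pi$ has degree at most three, and $\hat\pi-\pi$ depends linearly on $(u_1,u_2)$ alone. Put $Y_l=\eta(\nu_l)=\hat\pi(\nu_l)M(\nu_l)^{-1}$. By interpolation, $(U,Y,u)$ are linear coordinates on the gain space, of dimensions $16,16,4$.

*Negative directions.* Equations (5) and (6) give $\frac12\nabla^2J[E,E]=\sigma q_1+q_2$, where
$$q_1=\sum_{l=1}^4\operatorname{tr}\big(U_l^{\mathsf T}D(\nu_l)U_l-2\nu_lY_lU_l\big),\qquad q_2=\sum_{i=1}^2\big(u_i^{\mathsf T}D(\lambda_i)u_i-t_i^{\mathsf T}\eta(\lambda_i)u_i\big).$$
Let $\mathcal N_1$ be the 16-dimensional subspace defined by $u=0$ and $2\nu_lY_l=U_l^{\mathsf T}(D(\nu_l)+I_2)$. On it, $q_1=-\sum_l\operatorname{tr}(U_l^{\mathsf T}U_l)$ is negative definite.

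On the subspace $U=Y=0$ we have $\hat\pi=0$. Use the coordinates $\xi_{ij}=t_i^{\mathsf T}u_j$ there. By (D.3) and (D.4),
$$q_2=q_0-240c\,\frac{\omega(1/2)}{\omega(2)}\Big(\tfrac43\xi_{11}^2+\tfrac43\xi_{22}^2+\tfrac85\xi_{12}\xi_{21}\Big),$$
where the quadratic form $q_0$ is independent of $c$, and $\omega(1/2)/\omega(2)>0$. Fix $c$ so large that $q_2$ is negative definite on the three-dimensional subspace
$$\mathcal N_2=\{U=Y=0,\ \xi_{12}=\xi_{21}\}.$$

On $\mathcal N_1\oplus\mathcal N_2$, the form $q_1$ depends only on the $\mathcal N_1$ component. A Schur complement therefore shows that $\sigma q_1+q_2$ is negative definite on this 19-dimensional space once $\sigma$ is large enough.

Stability of $K$ and negativity on this space persist under small changes of $(A,B,Q,W)$. An arbitrarily small change makes $Q$ and $W$ positive definite and $(A,B)$ controllable. ∎
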